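# SHARP COMPRESSION DEPENDENCE OF ASYMPTOTICALLY STATIONARY LINEAR ERROR FEEDBACK FOR NESTEROV'S METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback lets Nesterov's method take a step in every compressed communication round and keep its $\mathcal O(1/T^2)$ rate. Under $\delta$-contractive compression, the guarantees for EC-NAG and ADEF pay a factor $\delta^{-2}$ in iterations, while the known lower bound has only $\delta^{-1}$. We determine the best factor among single-uplink rules that add a linear combination of past compression residuals to the gradient difference. We assume horizon-independent parameters, convergent feedback coefficients, a positive limiting stepsize, and momentum tending to one. For exact gradients, small $\delta$ and high accuracy, the best factor in the worst case over smooth convex objectives and compressors is $\delta^{-3/2}$. With one lag, no stepsize is stable. With two lags, the factor $\delta^{-2}$ of EC-NAG cannot be improved. A new three-lag rule attains $\delta^{-3/2}$, and no longer window does better. The lower bounds rest on divergent instances in seven variables, which also show that the factor $\delta^{-2}$ is inherent in ADEF. With stochastic gradients, the leading term of the three-lag rule has linear speedup in the number of workers.

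## 1 INTRODUCTION

In distributed training, $n$ workers and a server minimize

$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d,\tag{1}$$

where only worker $i$ can query $f_i$. To save bandwidth, each uplink passes through a compressor whose squared error may be a fraction $1-\delta$ of the squared norm of the message. Error feedback returns these errors to later messages (Seide et al., 2014; Stich et al., 2018). Compressing gradient differences, as in EF21 and EControl, also handles heterogeneous data (Richtárik et al., 2021; Gao et al., 2024). Tight analyses of unaccelerated error feedback are given by Thomsen et al. (2025; 2026).

For accelerated methods, the dependence on $\delta$ is less well understood. Let $f$ be convex and $L$-smooth, with a minimizer within distance $D$ of the start. He et al. (2023) prove that zero-respecting methods need $\Omega(\delta^{-1}D\sqrt{L/\varepsilon})$ rounds to reach accuracy $\varepsilon$. Their NEOLITHIC matches this up to logarithms, but it pauses the optimizer for many rounds between steps. ADEF (Gao et al., 2025) takes a Nesterov step in every round, sends two messages per round, and pays $\delta^{-2}$. Remark 5.5 of that paper asks whether this factor comes from the method or from its analysis.

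Our starting point is EC-NAG (Anonymous, 2026), which obtains the factor $\delta^{-2}$ with one message per round. It corrects the gradient difference with two lags of an error state, so that the Nesterov-weighted errors telescope. Its authors note that longer windows and other linear combinations of residuals are possible, and argue for two lags on design grounds (their Appendix B.2). They leave open whether their parameter choices can be relaxed, and whether their stochastic term can benefit from more workers.

We determine how much this design space can offer when the coefficients converge. For small $\delta$, the largest stable stepsize is of order $\delta^4/L$ with two lags, and of order $\delta^3/L$ with three or more. Hence the deterministic bound for EC-NAG is tight, a third lag saves a factor $\delta^{-1/2}$ in iterations, and no rule in the class reaches the factor $\delta^{-1}$.

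Several tools are borrowed. We certify counterexamples by smooth convex interpolation (Taylor et al., 2017). Rotating trajectories were used against the heavy-ball method by Goujaud et al. (2023), and spiral witnesses appear in Pasechnyuk-Vilensky & Takáč (2026). The frequency-domain view of optimizers follows Lessard et al. (2016). Trading an error budget between frequencies is an idea from robust control (Megretski & Treil, 1993), and one of our steps is a gain–phase relation in the sense of Bode (1945). The upper bound combines higher-order noise shaping (Daubechies & DeVore, 2003), gradients at shifted points (Devolder et al., 2014), and the Bregman absorption argument of ADEF and EC-NAG. The main new ingredient is a convex function that couples fast, compressed rotations to a slow, uncompressed one and cancels the damping of the latter.

Section 2 defines the class and the three-lag rule. Section 3 states the results, Section 4 discusses them, and Section 5 lists open questions. All proofs are in the appendices.

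## 2 Linear Error Feedback for NAG

Let $\mathbf g^i_t$ be the gradient computed by worker $i$ at $\mathbf x_t$. A *linear rule* forms

$$\mathbf u^i_t=\mathbf g^i_t-\mathbf g^i_{t-1}+\sum_{j=1}^t h_{t,j}\mathbf r^i_{t-j},\qquad \mathbf q^i_t=\mathcal C(\mathbf u^i_t),\qquad \mathbf r^i_t=\mathbf q^i_t-\mathbf u^i_t,\tag{2}$$

and sends $\mathbf q^i_t$. Dropping the index $i$ denotes the average over workers. The server runs Nesterov's accelerated gradient method (NAG):

$$\widehat{\mathbf g}_t=\widehat{\mathbf g}_{t-1}+\mathbf q_t,\qquad \mathbf y_{t+1}=\mathbf x_t-\eta_t\widehat{\mathbf g}_t,\qquad \mathbf x_{t+1}=\mathbf y_{t+1}+\beta_t(\mathbf y_{t+1}-\mathbf y_t).\tag{3}$$

Here $\mathbf y_0=\mathbf x_0$, and quantities with negative time index vanish. As in the main theorem for EC-NAG, the first message is exact: $\mathbf q^i_0=\mathbf u^i_0$.

The parameters are real sequences fixed in advance. They may depend on $L$ and $\delta$, and they are *asymptotically stationary*:

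**(R1)** $\eta_t>0$, $\eta_t\to\eta\in(0,\infty)$, $\beta_t\in[0,1]$, and $\beta_t\to1$.

**(R2)** For some absolutely summable $(h_j)$, we have $\sum_{j\ge1}|h_{t,j}-h_j|\to0$, where $h_{t,j}=0$ for $j>t$.

Define

$$H(z)=\sum_{j\ge1}h_jz^j,\qquad N(z)=1+H(z).$$

These functions are analytic in the unit disc and continuous on its closure. A rule has *at most $k$ lags* if $N$ is a ratio of real polynomials of degree at most $k$. For example, EF21 has $N=1-z$. EC-NAG, with gain $\gamma\in(0,1]$, uses

$$\mathbf u^i_t=\mathbf g^i_t-\mathbf g^i_{t-1}-\Big(\gamma+\frac{a_t}{a_{t+1}}\Big)\mathbf e^i_{t-1}+\frac{a_{t-1}}{a_t}\mathbf e^i_{t-2},\qquad \mathbf e^i_t=(1-\gamma)\mathbf e^i_{t-1}+\mathbf r^i_t,$$

so $N=(1-z)^2/(1-(1-\gamma)z)$. Both EC-NAG and ADEF use the schedule

$$a_t=\frac{t+c}M,\qquad A_t=\frac{(t+c)^2+t}{2M},\qquad \eta_t=\frac{a_{t+1}^2}{A_{t+1}},\qquad \beta_t=\frac{a_{t+2}A_t}{a_{t+1}A_{t+2}}.\tag{4}$$

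For all $c,M>0$, it satisfies (R1) with $\eta=2/M$.

Two lags keep errors from accumulating in the server's velocity. Algorithm 1 uses a third lag to do the same for its position.

> **Algorithm 1: Three-lag error feedback**
>
> **Input:** $\mathbf x_0$ and $\eta>0$. Set $\gamma=\delta/80$, $c=3/\gamma$, and $\kappa_t=2\gamma-3/(t+c)$.
>
> **For** $t=0,1,\dots$, worker $i$ computes
>
> 1. $\mathbf d^i_t=-\kappa_t(\mathbf p^i_{t-1}-\mathbf p^i_{t-2})-\gamma^2\mathbf p^i_{t-2}$;
> 2. $\mathbf u^i_t=\mathbf g^i_t-\widehat{\mathbf g}^i_{t-1}+\mathbf d^i_t$, and sends $\mathbf q^i_t=\mathcal C(\mathbf u^i_t)$ (uncompressed at $t=0$);
> 3. $\widehat{\mathbf g}^i_t=\widehat{\mathbf g}^i_{t-1}+\mathbf q^i_t$;
> 4. $\mathbf p^i_t=2(1-\gamma)\mathbf p^i_{t-1}-(1-\gamma)^2\mathbf p^i_{t-2}+\mathbf q^i_t-\mathbf u^i_t$.
>
> The server applies (3) with $\eta_t=\eta$ and $\beta_t=1-3/(t+c+1)$.

Put $\boldsymbol\pi^i_t=\mathbf p^i_{t-1}+\beta_{t-1}(\mathbf p^i_{t-1}-\mathbf p^i_{t-2})$. Direct substitution gives

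$$\widehat{\mathbf g}^i_t-\mathbf g^i_t=\mathbf d^i_t+\mathbf r^i_t=\mathbf p^i_t-\boldsymbol\pi^i_t.\tag{5}$$

Thus Algorithm 1 is a linear rule with $N=(1-z)^3/(1-(1-\gamma)z)^2$. By (5), the points $\widetilde{\mathbf y}_t=\mathbf y_t+\eta\mathbf p_{t-1}$ and $\widetilde{\mathbf x}_t=\mathbf x_t+\eta\boldsymbol\pi_t$ satisfy

$$\widetilde{\mathbf y}_{t+1}=\widetilde{\mathbf x}_t-\eta\mathbf g_t,\qquad \widetilde{\mathbf x}_{t+1}=\widetilde{\mathbf y}_{t+1}+\beta_t(\widetilde{\mathbf y}_{t+1}-\widetilde{\mathbf y}_t).\tag{6}$$

Compression therefore only shifts the point at which the gradient is evaluated.

## 3 Theoretical Results

We use the assumptions of Anonymous (2026), with batch size one. Write $B_f(\mathbf x,\mathbf y)=f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle$ and $\rho=\sqrt{1-\delta}$.

**(A1)** *Objective.* $f$ is convex and $L$-smooth, with a minimizer $\mathbf x^*$ satisfying $\|\mathbf x_0-\mathbf x^*\|\le D$.

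**(A2)** *Average smoothness.* $\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\le2\ell B_f(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$. This holds with $\ell=L$ if each $f_i$ is convex and $L$-smooth.

**(A3)** *Gradients.* Given the past, the $\mathbf g^i_t$ are independent and unbiased, each with variance at most $\sigma^2$.

**(A4)** *Compressor.* $\mathbb E\|\mathcal C(\mathbf u)-\mathbf u\|^2\le(1-\delta)\|\mathbf u\|^2$ for all $\mathbf u$, with fresh randomness in each call.

Call a method *unstable* if $f(\mathbf y_t)-f^*$ grows exponentially on some instance of the following kind. All workers hold the same convex $L$-smooth function on $\mathbb R^7$, this function has a minimizer, gradients are exact, and the compressor is a fixed deterministic map satisfying (A4). Otherwise call the method *stable*.

**Theorem 1 (Stepsize barriers).** *Let $0<\delta<1$ and $n\ge1$. Every stable method (2)–(3) satisfying (R1)–(R2) has the following properties.*

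*(a) $|H|\le1/\rho$ on the closed unit disc, and $N(e^{-\mathrm i\theta})=\mathcal O(\theta^2)$ as $\theta\to0$. In particular, no rule with at most one lag is stable.*

*(b) If $\delta\le10^{-3}$, then $\eta L\le150\,\delta^3$.*

*(c) If $\delta\le10^{-3}$ and the rule has at most two lags, then $N=(1-z)^2/Q(z)$ for a polynomial $Q$, and*

$$\eta L\le50\,Q(1)^2\delta^2\le100\,\delta^4.$$

*For EC-NAG, $Q(1)=\gamma$.*

*In addition, if $\delta\le10^{-3}$, then ADEF with schedule (4) is unstable whenever $\eta L>100\,\delta^4$.*

The next theorem shows that the order in (b) is attained.

**Theorem 2 (Convergence of the three-lag rule).** *Assume (A1)–(A4) and an exact first message. Put $\Gamma=10\rho/(\gamma^2\delta)$, and let $\eta\le\min\{1/(4L),\,1/(7\Gamma\sqrt{L\ell})\}$. For every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb Ef(\mathbf y_T)-f^*\le\frac{(c^2L+4/\eta)D^2}{T^2}+\frac{2\eta T\sigma^2}n+15\eta^2L\Gamma^2T\sigma^2.\tag{7}$$

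*With a suitable $\eta$, which is independent of the horizon when $\sigma=0$, accuracy $\varepsilon$ is reached in*

$$T=\mathcal O\left(\frac{D\sqrt L}{\delta\sqrt\varepsilon}+\frac{D\big((1-\delta)L\ell\big)^{1/4}}{\delta^{3/2}\sqrt\varepsilon}+\frac{\big((1-\delta)L\sigma^2D^4\big)^{1/3}}{\delta^2\varepsilon}+\frac{\sigma^2D^2}{n\varepsilon^2}\right)\tag{8}$$

*iterations.*

To compare the two theorems, fix a method and use exact gradients. Let $\mathcal E_T$ be the supremum of $\mathbb Ef(\mathbf y_T)-f^*$ over all dimensions, all convex $L$-smooth $f_i$ satisfying (A1), and all compressors satisfying (A4).

**Corollary 3 (Lower bounds on the rate).** *Let $\delta\le10^{-3}$. For methods satisfying (R1)–(R2), and for ADEF with schedule (4), the following bounds hold.*

| Method | Lower bound on $\liminf_{T\to\infty}T^2\mathcal E_T/(LD^2)$ | Matched up to a constant by |
|---|---|---|
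| At most one lag | $\infty$ | not applicable |
| EC-NAG with gain $\gamma$ | $1/(100\gamma^2\delta^2)$ | Anonymous (2026), for $\gamma\le\delta/8$ |
| At most two lags | $1/(200\delta^4)$ | EC-NAG with $\gamma=\delta/8$ |
| ADEF | $1/(200\delta^4)$ | Gao et al. (2025) |
| Any linear rule | $1/(300\delta^3)$ | Theorem 2 |

The cited upper bounds are $\mathcal E_T=\mathcal O(LD^2/(\gamma^2\delta^2T^2))$ for EC-NAG (Theorem 1 of that paper) and $\mathcal E_T=\mathcal O(LD^2/(\delta^4T^2))$ for ADEF (Theorem 5.3 of that paper), each with its prescribed $c$ and $M$. Our proofs do not use them.

## 4 Discussion

The exponent three has an informal explanation. Once the momentum is close to one, NAG is damped mainly by its look-ahead, which removes energy of order $\|\Delta\mathbf g\|^2/L$ per step. Here $\Delta\mathbf g$ is the change of the gradient in one step. A compressor can delay the gradient by about $1/\delta$ steps. Over that time, the gradient moves by $\|\Delta\mathbf g\|/\delta$ and the velocity acquires an error $\eta\|\Delta\mathbf g\|/\delta^2$. Their product, $\eta\|\Delta\mathbf g\|^2/\delta^3$, is the energy injected per step. The two effects balance at $\eta L\asymp\delta^3$.

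Theorem 1(a) also limits the gain of EC-NAG. Since $|H(-1)|=(2+\gamma)/(2-\gamma)$, stability requires

$$\gamma\le\frac{2(1-\rho)}{1+\rho}.$$

The sufficient region $\gamma<(1-\rho)/(2\rho)$ in equation (132) of Anonymous (2026) is therefore within a factor two of the largest possible one. The value $\gamma=\delta$, at which their experimental tuning starts, is unstable for every stepsize when $\delta<2\sqrt2-2$.

With stochastic gradients, the leading term of (8) is $\sigma^2D^2/(n\varepsilon^2)$. The EC-NAG bound has $1/n+(1-\delta)/\delta^4$ in place of $1/n$. ADEF has our leading term, but its next term is of order $\delta^{-2}\varepsilon^{-3/2}$, whereas ours is of order $\delta^{-2}\varepsilon^{-1}$. We do not claim that this lower-order term is optimal.

The lower bounds concern worst-case compressors and large $T$. They do not cover a prescribed compressor such as Top-$K$, horizon-dependent tuning, or feedback coefficients that keep oscillating. The restriction to the server (3) is essential, since NEOLITHIC does better by pausing it.

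## 5 Conclusion and Future Directions

For asymptotically stationary linear feedback driving Nesterov's method, worst-case compression with small $\delta$ costs a factor of order $\delta^{-3/2}$ in iterations at high accuracy. Three lags are necessary and sufficient to attain it. The factor $\delta^{-2}$ in EC-NAG and ADEF is a property of those methods. It remains open whether the barrier holds for arbitrary time-varying feedback, and whether Top-$K$ already forces it.

## A Construction of Divergent Instances

Identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. For $\theta\in(0,\pi]$, write

$$z=e^{-\mathrm i\theta},\qquad \omega=|1-z|=2\sin(\theta/2),\qquad J(\theta,W)=\operatorname{Im}W+4\theta|W|+\frac{\theta^3}{\eta L}.$$

Note that $(1-z)^2=-\omega^2z$.

For $|\zeta|>1$, a sequence $v_t$ has *amplitude* $V$ at $\zeta$ if $\zeta^{-t}v_t\to V$. We use the following fact repeatedly. If $v_t$ has amplitude $V$ and $b_t\to b$ with $|b|\le1$, then

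$$w_t=b_tw_{t-1}+v_t\quad\text{has amplitude}\quad\frac{V}{1-b/\zeta}.\tag{9}$$

Indeed, the recursion for $\zeta^{-t}w_t$ has convergent coefficients and is eventually a uniform contraction.

**Lemma 4 (Divergence criterion).** *Assume (R1), and let $\theta_1,\theta_2\in(0,\pi]$ be rational. For each $\alpha>0$ and $k=1,2$, let $g_{t,k}$ and $\widehat g_{t,k}$ be complex sequences that have amplitudes at $e^{\alpha+\mathrm i\theta_k}$. Suppose these amplitudes tend to $G_k$ and $\widehat G_k=W_kG_k$ as $\alpha\downarrow0$, and*

$$\sum_{k=1}^2\theta_k\omega_k^{-2}|G_k|^2J(\theta_k,W_k)<0.\tag{10}$$

*Then, for some $\alpha>0$, the sequences extend to $\mathbf g_t,\widehat{\mathbf g}_t\in\mathbb C^2\times\mathbb R^3$ that agree with each other in the three new coordinates and have the following property. There are a start $\mathbf x_0$ and a convex $L$-smooth $f$, with minimum $f(\mathbf 0)=0$, such that NAG driven by $\widehat{\mathbf g}_t$ satisfies $\nabla f(\mathbf x_t)=\mathbf g_t$ for all $t$, and $f(\mathbf y_t)$ grows exponentially.*

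*Proof.* **Step 1: Response of the server.** In each complex coordinate,

$$y_{t+1}-y_t=\beta_{t-1}(y_t-y_{t-1})-\eta_t\widehat g_t,\qquad x_t=y_{t+1}+\eta_t\widehat g_t.$$

Suppose $\widehat g_t$ has amplitude $\widehat G$ at $\zeta$. Two applications of (9) show that $x_t$ has amplitude

$$X=\eta P(1/\zeta)\widehat G,\qquad P(z)=1-(1-z)^{-2}.$$

On the unit circle, $P(z)=(2-z)/\omega^2$. All complex coordinates will start at zero.

**Step 2: Add a slow rotation.** Put $Z_k=\bar G_k(X_k-G_k/L)$. We first work with the limiting values at $\alpha=0$, where

$$Z_k=\eta\omega_k^{-2}|G_k|^2\Big((2-z_k)W_k-\frac{\omega_k^2}{\eta L}\Big).$$

Since $\omega_k\le\theta_k$ and $|2-z_k|\le3$, the quantity $\theta_k\operatorname{Im}Z_k+\theta_k^2|Z_k|$ is at most $\eta$ times the $k$th term of (10). Hence

$$\Pi:=-\sum_{k=1}^2\theta_k\operatorname{Im}Z_k>\sum_{k=1}^2\theta_k^2|Z_k|.\tag{11}$$

Take a large integer $m$ for which $m_k=m\theta_k$ are integers. Set $\theta_0=1/m$ and $m_0=1$, and add the complex coordinate $g_{t,0}=\widehat g_{t,0}=G_0e^{(\alpha+\mathrm i\theta_0)t}$. Then $Z_0=|G_0|^2(\eta P(z_0)-1/L)$, where $\operatorname{Re}P(z_0)\sim m^2$ and $\operatorname{Im}P(z_0)\sim m$. Choose $G_0>0$ so that

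$$\sum_{k=0}^2m_k\operatorname{Im}Z_k=0.\tag{12}$$

As $m\to\infty$, this gives $G_0^2\to\Pi/\eta$ and $\operatorname{Re}Z_0\sim m^2\Pi$. By (11), for large $m$,

$$\operatorname{Re}Z_0>\sum_{k=1}^2m_k^2|Z_k|,\qquad \sum_{k=0}^2\operatorname{Re}\big[\bar G_k(X_k-2\eta\widehat G_k)\big]>0.\tag{13}$$

In the second sum, the term $k=0$ is asymptotic to $m^2\Pi$ and the other two are fixed.

Fix such an $m$. Now take $\alpha>0$ small and readjust $G_0$ to keep (12). By continuity, (13) persists. All amplitudes below refer to this $\alpha$.

**Step 3: A trigonometric inequality.** Let $\Psi(\varphi)=\operatorname{Re}\sum_{k=0}^2Z_ke^{\mathrm im_k\varphi}$. By (13), $\Psi(0)>0$. For a positive integer $j$,

$$\big|e^{\mathrm ij\varphi}-1-j(e^{\mathrm i\varphi}-1)\big|=\Big|(e^{\mathrm i\varphi}-1)\sum_{l=0}^{j-1}(e^{\mathrm il\varphi}-1)\Big|\le j(j-1)(1-\cos\varphi).$$

Therefore $|e^{\mathrm ij\varphi}-1-\mathrm ij\sin\varphi|\le j^2(1-\cos\varphi)$. Using (12) and then (13),

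$$\begin{aligned}\Psi(\varphi)-\Psi(0)&=\operatorname{Re}\sum_{k=0}^2Z_k\big(e^{\mathrm im_k\varphi}-1-\mathrm im_k\sin\varphi\big)\\&\le-(1-\cos\varphi)\Big(\operatorname{Re}Z_0-\sum_{k=1}^2m_k^2|Z_k|\Big)\le0.\end{aligned}\tag{14}$$

**Step 4: All but finitely many interpolation inequalities hold.** Put $F_t=\frac12\langle\mathbf g_t,\mathbf x_t\rangle$ and $\mathbf w_t=\mathbf x_t-\mathbf g_t/L$. Include an index $*$ at which all these quantities vanish. Define

$$\begin{aligned}S(s,t)&=F_s-F_t-\langle\mathbf g_t,\mathbf x_s-\mathbf x_t\rangle-\frac1{2L}\|\mathbf g_s-\mathbf g_t\|^2\\&=\tfrac12\langle\mathbf g_s,\mathbf w_s\rangle+\tfrac12\langle\mathbf g_t,\mathbf w_t\rangle-\langle\mathbf g_t,\mathbf w_s\rangle.\end{aligned}$$

As $\min\{s,t\}\to\infty$, we have $\langle\mathbf g_t,\mathbf w_s\rangle=e^{\alpha(s+t)}\big(\Psi((s-t)\theta_0)+o(1)\big)$. By (14),

$$S(s,t)\ge\tfrac12\Psi(0)(e^{\alpha s}-e^{\alpha t})^2-o\big(e^{2\alpha\max\{s,t\}}\big).$$

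This is positive whenever $s\ne t$ are both large. If one index is fixed or equals $*$, then $S\to+\infty$ as the other index grows. Hence only finitely many values of $S$ are negative.

**Step 5: Repair the remaining pairs.** Add one real coordinate on which uncompressed NAG minimizes $\lambda x^2/2$ from the start $R$. Its query points are $R\phi_t(\lambda)$, where $\phi_t$ is a polynomial of degree exactly $t$. Set $\phi_*=0$.

Choose $0<\lambda<\min\{L,\,1/(2\sup_t\eta_t)\}$ so that all the values $\phi_t(\lambda)$, including $\phi_*$, are distinct. This excludes only countably many $\lambda$. The new coordinate adds

$$\tfrac12\lambda(1-\lambda/L)R^2\big(\phi_s(\lambda)-\phi_t(\lambda)\big)^2$$

to $S(s,t)$. For large $R$, every $S(s,t)$ is therefore nonnegative.

**Step 6: The function.** Define

$$\psi(\mathbf g)=\sup_s\Big\{\langle\mathbf x_s,\mathbf g\rangle-F_s+\frac1{2L}\|\mathbf g-\mathbf g_s\|^2\Big\}.$$

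Because $S\ge0$, the supremum at $\mathbf g_t$ is attained at $s=t$. Thus $\psi$ is proper, closed and $1/L$-strongly convex, and $\mathbf x_t\in\partial\psi(\mathbf g_t)$. Its convex conjugate $f$ is convex and $L$-smooth, with $\nabla f(\mathbf x_t)=\mathbf g_t$ and $f(\mathbf x_t)=F_t$. The index $*$ shows that $f(\mathbf 0)=0$ is the minimum.

Finally, convexity gives

$$f(\mathbf y_{t+1})\ge F_t-\eta_t\langle\mathbf g_t,\widehat{\mathbf g}_t\rangle=\tfrac12\langle\mathbf g_t,\mathbf x_t-2\eta_t\widehat{\mathbf g}_t\rangle.$$

The coordinate from Step 5 contributes a nonnegative amount. By (13), the contribution of the others is asymptotic to a positive multiple of $e^{2\alpha t}$. □

## B Proof of the Stepsize Barriers

### B.1 A Necessary Frequency Inequality

**Lemma 5.** *Let $0<\delta<1$. For every stable method (2)–(3) satisfying (R1)–(R2), there is $\nu\in[0,\infty)$ such that, for all $\theta\in(0,\pi]$ and $r\in\mathbb C$,*

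$$J\big(\theta,\,1+N(z)r\big)\ \ge\ \nu\,\frac{\omega^4}{\theta}\,K,\qquad K:=\rho^2|1+H(z)r|^2-|r|^2.\tag{15}$$

*Proof.* Call a pair $(\theta,r)$ a *mode*, and put $J^\circ=\theta\omega^{-4}J(\theta,1+N(z)r)$.

**Step 1: Two modes can share the compressor's error budget.** Suppose two modes and weights $\lambda_1,\lambda_2>0$ satisfy

$$\lambda_1^2K_1+\lambda_2^2K_2>0,\qquad \lambda_1^2J^\circ_1+\lambda_2^2J^\circ_2<0.\tag{16}$$

We show that the method is unstable. After a small perturbation, the $\theta_k$ are rational and $u_k:=1+H(z_k)r_k\ne0$. For $\zeta_k=e^{\alpha+\mathrm i\theta_k}$, prescribe the messages and residuals

$$u_{t,k}=\lambda_ku_k\zeta_k^t,\qquad r_{t,k}=\lambda_kr_k\zeta_k^t\qquad(t\ge1),$$

with both zero at $t=0$. Define $g_{t,k}$ by solving (2), and $\widehat g_{t,k}$ by (3). By (R2) and (9), their amplitudes are

$$\lambda_k\frac{u_k-H(1/\zeta_k)r_k}{1-1/\zeta_k}\qquad\text{and}\qquad\lambda_k\frac{u_k+r_k}{1-1/\zeta_k}.$$

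As $\alpha\downarrow0$, these tend to $G_k=\lambda_k/(1-z_k)$ and $(1+N(z_k)r_k)G_k$. The second inequality in (16) is then exactly (10), so Lemma 4 applies. In its three new coordinates, we use zero residuals.

Let the linear map $\mathsf R$ multiply complex coordinate $k\in\{1,2\}$ by $r_k/u_k$ and annihilate the new coordinates. Set

$$\mathcal C(\mathbf u)=\begin{cases}\mathbf u+\mathsf R\mathbf u,&\|\mathsf R\mathbf u\|\le\rho\|\mathbf u\|,\\ \mathbf u,&\text{otherwise.}\end{cases}$$

This map satisfies (A4). By the first inequality in (16), every prescribed message falls in the first case, and $\mathsf R\mathbf u_0=\mathbf 0$. By induction, the method run on the function from Lemma 4 reproduces the prescribed sequences. It is therefore unstable.

**Step 2: Extract the multiplier.** For a stable method, (16) is impossible. Pairing a mode with itself shows that $K>0$ implies $J^\circ\ge0$. Modes with $K>0$ exist, for example $r=0$. Hence

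$$\nu=\inf\{J^\circ/K:K>0\}$$

lies in $[0,\infty)$, and (15) holds when $K>0$.

Now let $K_1\le0<K_2$. Take $\lambda_1=1$ and let $\lambda_2^2\downarrow-K_1/K_2$. The failure of (16) gives $J^\circ_1\ge K_1J^\circ_2/K_2$. Letting $J^\circ_2/K_2\to\nu$ proves (15) for the first mode. □

### B.2 Proof of Theorem 1(a)

If $\nu=0$, then $N(z)=0$ for all $\theta<1/4$. Otherwise we could choose $1+Nr=-\mathrm iR$ with $R$ large and violate (15). But a function that is analytic in the disc, continuous on its closure and zero on an arc vanishes identically, whereas $N(0)=1$. So $\nu>0$.

As $|r|\to\infty$, the left side of (15) is $\mathcal O(|r|)$, while $K=(\rho^2|H|^2-1)|r|^2+\mathcal O(|r|)$. Hence $|H(z)|\le1/\rho$. Conjugate symmetry, continuity and the maximum principle extend this bound to the closed disc.

Next fix $a>0$, and choose $r$ with $|r|=a/\theta$ and $Nr=-\mathrm i|N||r|$. Dividing (15) by $a\theta$ gives

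$$(1-4\theta)\frac{|N|}{\theta^2}\le\frac4a+\frac{\theta^2}{a\eta L}+\nu a\frac{\omega^4}{\theta^4}\big(1-\rho^2|H+1/r|^2\big).$$

The last bracket is at most one, so $N=\mathcal O(\theta^2)$. It follows that $H\to-1$ and that the bracket tends to $\delta$. Optimizing over $a$ gives

$$\limsup_{\theta\downarrow0}\frac{|N(z)|}{\theta^2}\le4\sqrt{\nu\delta}.\tag{17}$$

A nonzero rational function of degree at most one has no double zero. This excludes rules with at most one lag. □

### B.3 Proof of Theorem 1(b)

**Step 1: Response to a shrinking compressor.** Define

$$W(z)=\frac{\delta}{1+\rho^2H(z)}.$$

By (a), $|\rho^2H|\le\rho<1$. So $W$ is analytic in the disc and continuous on its closure, has real Taylor coefficients, and satisfies $|W|\le\delta/(1-\rho)\le2$. Also $W(1)=1$, because $H(1)=-1$. Since $H(0)=0$, Schwarz's lemma gives $|\rho^2H(x)|\le x$ on $[0,1)$. Consequently,

$$W(1)-W(1-2\delta)\ge\tfrac12.\tag{18}$$

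Take $r=-\rho^2/(1+\rho^2H(z))$ in (15). Then $K>0$ and $1+Nr=W(z)$. Using $|W|\le2$ and $\theta\le\pi\omega/2$, we obtain

$$-\operatorname{Im}W(z)\le4\pi\omega+\min\Big\{2,\frac{4\omega^3}{\eta L}\Big\}.\tag{19}$$

**Step 2: The drop in gain forces a phase lag.** For $0<x<1$, put $\epsilon_x^2=(1-x)^2/x$. Then $\sum_{j\ge1}x^j\sin j\theta=\sin\theta/(\omega^2+\epsilon_x^2)$, and orthogonality of the sines gives

$$W(x)-W(0)=\frac2\pi\int_0^\pi\frac{\sin\theta}{\omega^2+\epsilon_x^2}\big(-\operatorname{Im}W(e^{-\mathrm i\theta})\big)\,d\theta.$$

Subtract this identity at $1-2\delta$ from the identity at a larger $x$, and write $\epsilon=\epsilon_{1-2\delta}$. The difference of the kernels lies between $0$ and $\epsilon^2\sin\theta/(\omega^2(\omega^2+\epsilon^2))$.

Apply (19), substitute $\sin\theta\,d\theta=\omega\,d\omega$, and let $x\uparrow1$. With $\omega_c=(\eta L/2)^{1/3}$, inequality (18) yields

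$$\frac12\le8\int_0^\infty\frac{\epsilon^2\,d\omega}{\omega^2+\epsilon^2}+\frac{2\epsilon^2}\pi\int_0^\infty\min\Big\{\frac2{\omega^3},\frac2{\omega_c^3}\Big\}d\omega=4\pi\epsilon+\frac{6\epsilon^2}{\pi\omega_c^2}.$$

For $\delta\le10^{-3}$, we have $\epsilon\le2.01\delta$ and $4\pi\epsilon\le0.03$. Hence $\omega_c\le4.2\delta$, and $\eta L=2\omega_c^3\le150\delta^3$. □

### B.4 Proof of Theorem 1(c)

**Step 1: Normal form.** Write $N$ in lowest terms, with denominator $Q$ normalized by $Q(0)=1$. Since $N$ is bounded, $Q$ has no zero in the closed disc. By (a) and $N(0)=1$, the numerator is $(1-z)^2$.

Factor $Q=(1-\xi_1z)(1-\xi_2z)$ with $|\xi_1|,|\xi_2|<1$. Put $\gamma=Q(1)\in(0,4)$ and $b=1-\xi_1\xi_2\in(0,2)$. Then

$$Q(z)=(1-z)^2+zV,\qquad V=\gamma+b(1-z).$$

On the unit circle, $|H|=|V|/|V-\omega^2|$ and $|N|=\omega^2/|V-\omega^2|$.

At the frequency where $\omega^2=\gamma$, we have $|V|^2=\gamma^2(1+b)+b^2\gamma$ and $|V-\omega^2|^2=b^2\gamma$. The bound $|H|\le1/\rho$ therefore gives

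$$\gamma\le\frac{\delta b^2}{(1+b)(1-\delta)},\qquad\text{so}\qquad \gamma^2\le0.251\,\delta^2b^3\quad\text{and}\quad\gamma^2\le2\delta^2.\tag{20}$$

Moreover, $|N|/\theta^2\to1/\gamma$ as $\theta\downarrow0$. By (17),

$$\nu\ge\frac1{16\gamma^2\delta}.\tag{21}$$

**Step 2: An upper bound on the multiplier.** Take $\theta=b\delta/5\le4\cdot10^{-4}$ and $r=-1/\delta$. Since $\operatorname{Im}V=b\sin\theta$,

$$|N|\le\frac{\omega^2}{b\sin\theta}=\frac{2\tan(\theta/2)}b\le\frac\delta4.$$

Thus $|Nr|\le1/4$ and $|1+Hr|\ge1/\delta+3/4$. It follows that

$$K\ge\frac1{2\delta}-1\ge\frac{0.499}\delta,\qquad J\le0.252+\frac{\theta^3}{\eta L},\qquad \frac{\omega^4}\theta\ge0.999\,\theta^3.$$

Substituting into (15) and using (20),

$$\nu\le2.01\delta\Big(\frac{31.5}{b^3\delta^3}+\frac1{\eta L}\Big)\le2.01\delta\Big(\frac8{\gamma^2\delta}+\frac1{\eta L}\Big).$$

Comparing with (21) gives

$$\frac1{\eta L}\ge\frac{0.031-8\delta}{\gamma^2\delta^2}\ge\frac1{50\gamma^2\delta^2}.$$

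Together with $\gamma^2\le2\delta^2$, this proves (c). □

### B.5 Proof of the Statement on ADEF

With identical workers, ADEF drives NAG by the estimator

$$\begin{aligned}\widetilde{\mathbf g}_t&=\widetilde{\mathbf g}_{t-1}+\mathcal C(\mathbf g_t-\widetilde{\mathbf g}_{t-1}),&\mathbf u_t&=\mathbf g_t-\widetilde{\mathbf g}_t-\mathbf e_t/a_{t+1},\\ \mathbf e_{t+1}&=a_{t+1}\big(\mathcal C(\mathbf u_t)-\mathbf u_t\big),&\widehat{\mathbf g}_t&=\widetilde{\mathbf g}_t+\mathcal C(\mathbf u_t),\end{aligned}$$

where $\widetilde{\mathbf g}_{-1}=\mathbf g_0$ and $\mathbf e_0=\mathbf 0$.

Let $\chi=(1-\mathrm i)/(2\delta)$ and $\mu=1/(1+\chi)$. Let $\mathcal C$ multiply two complex coordinates by $\mu$ and leave the other three real coordinates unchanged. It satisfies (A4), because $|1-\mu|^2=(1+2\delta+2\delta^2)^{-1}\le1-\delta$. In the unchanged coordinates, $\widehat{\mathbf g}_t=\mathbf g_t$.

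In each compressed coordinate, take $g_t=\zeta^t$ with $\zeta=e^{\alpha+\mathrm i\theta}$, and put $w_t=g_t-\widetilde g_t$. For $t\ge1$,

$$w_t=(1-\mu)(w_{t-1}+g_t-g_{t-1}),\qquad u_t=w_t+\frac{a_t}{a_{t+1}}(1-\mu)u_{t-1},\qquad \widehat g_t=g_t-w_t+\mu u_t.$$

By (9), $\widehat g_t$ has an amplitude at $\zeta$. As $\alpha\downarrow0$, this amplitude tends to

$$W=1-E^2,\qquad E=\frac{\chi(1-z)}{1+\chi(1-z)}.$$

Take $\theta=12\delta^2$. Then $|\chi(1-z)|\le0.0085$, so $E=\mathrm i\theta\chi(1+\epsilon)$ with $|\epsilon|\le0.01$. Hence $E^2=6\mathrm i\theta(1+\epsilon)^2$, which gives $\operatorname{Im}W\le-5.8\theta$ and $|W|\le1.01$. If $\eta L>100\delta^4$, then

$$J(\theta,W)\le\theta(-5.8+4.04+1.44)<0.$$

The inequality $J<0$ persists at a nearby rational $\theta$. Lemma 4, applied with two identical coordinates, proves instability. □

## C Convergence Analysis for the Three-Lag Rule

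*Proof of Theorem 2.* Put $\tau_t=(t+c)/2$ for $t\ge-1$, so that $\beta_t=(\tau_t-1)/\tau_{t+1}$ for $t\ge0$. For worker sequences, define

$$\|\mathbf w\|_\tau^2=\sum_{t=1}^{T-1}\frac{\tau_t^2}n\sum_{i=1}^n\mathbb E\|\mathbf w^i_t\|^2.$$

All second moments are finite, by induction on $t$.

**Step 1: Bound the error state.** Let $\mathsf S$ be the one-step delay and $\Delta=I-\mathsf S$. The sequences $\mathbf r,\mathbf p,\mathbf d$ vanish for $t\le0$. On such sequences, $\|\mathsf S\|\le1+\gamma/3\le1.01$. Thus $\mathsf V=(I-(1-\gamma)\mathsf S)^{-1}$ satisfies

$$\|\mathsf V\|\le\frac3{2\gamma},\qquad \|\Delta\mathsf V\|=\|I-\gamma\mathsf S\mathsf V\|\le2.52.$$

Since $\mathbf p=\mathsf V^2\mathbf r$,

$$\|\mathbf p\|_\tau\le\frac{2.25}{\gamma^2}\|\mathbf r\|_\tau,\qquad \|\Delta\mathbf p\|_\tau\le\frac{3.8}\gamma\|\mathbf r\|_\tau,\qquad \|\Delta^2\mathbf p\|_\tau\le6.4\|\mathbf r\|_\tau.\tag{22}$$

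By (5), for $t\ge1$,

$$\mathbf u^i_t=(\Delta\mathbf g^i)_t-\mathbf r^i_{t-1}-\kappa_t(\Delta^2\mathbf p^i)_{t-1}-(\kappa_t-\kappa_{t-1}+\gamma^2)(\Delta\mathbf p^i)_{t-2}.$$

Here $0\le\kappa_t\le2\gamma$ and $0\le\kappa_t-\kappa_{t-1}\le\gamma^2/3$. Hence (22) gives

$$\|\mathbf u\|_\tau\le\|\Delta\mathbf g\|_\tau+(1+19\gamma)\|\mathbf r\|_\tau.$$

By (A4), $\|\mathbf r\|_\tau\le\rho\|\mathbf u\|_\tau$. Also $\rho(1+19\gamma)\le1-\delta/4$. Therefore $\|\mathbf r\|_\tau\le(4\rho/\delta)\|\Delta\mathbf g\|_\tau$. Using (22) again,

$$\max\{\|\mathbf p\|_\tau,\|\boldsymbol\pi\|_\tau\}\le\frac{2.5}{\gamma^2}\|\mathbf r\|_\tau\le\Gamma\|\Delta\mathbf g\|_\tau.\tag{23}$$

**Step 2: Bound the gradient differences.** Define

$$\mathcal B=\sum_{t=1}^{T-1}\tau_t^2\,\mathbb E\big[B_f(\mathbf x_t,\widetilde{\mathbf y}_t)+B_f(\mathbf x_{t-1},\widetilde{\mathbf y}_t)\big],\qquad \Sigma=\sum_{t=0}^{T-1}\tau_t^2.$$

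Conditioning on the past and applying Young's inequality gives

$$\mathbb E\|\mathbf g^i_t-\mathbf g^i_{t-1}\|^2\le2\,\mathbb E\|\nabla f_i(\mathbf x_t)-\nabla f_i(\mathbf x_{t-1})\|^2+3\sigma^2.$$

Insert $\nabla f_i(\widetilde{\mathbf y}_t)$ and apply (A2) twice. This yields

$$\|\Delta\mathbf g\|_\tau^2\le8\ell\mathcal B+3\sigma^2\Sigma.\tag{24}$$

**Step 3: One-step recursion.** Let $\mathbf v_t=\tau_t\widetilde{\mathbf x}_t-(\tau_t-1)\widetilde{\mathbf y}_t$, so that $\mathbf v_0=\mathbf x_0$. By (6),

$$\mathbf v_{t+1}=\tau_t\widetilde{\mathbf y}_{t+1}-(\tau_t-1)\widetilde{\mathbf y}_t=\mathbf v_t-\eta\tau_t\mathbf g_t.$$

Expand $f(\widetilde{\mathbf y}_{t+1})$, $f(\widetilde{\mathbf y}_t)$ and $f^*$ around $\mathbf x_t$, and use $B_f(\mathbf x_t,\mathbf x^*)\ge0$:

$$\begin{aligned}&\tau_t^2\big(f(\widetilde{\mathbf y}_{t+1})-f^*\big)-\tau_t(\tau_t-1)\big(f(\widetilde{\mathbf y}_t)-f^*\big)\\&\quad\le\tau_t\langle\nabla f(\mathbf x_t),\mathbf v_{t+1}-\mathbf x^*\rangle+\tau_t^2B_f(\mathbf x_t,\widetilde{\mathbf y}_{t+1})-\tau_t(\tau_t-1)B_f(\mathbf x_t,\widetilde{\mathbf y}_t).\end{aligned}$$

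By (A3),

$$\eta\tau_t\mathbb E\langle\nabla f(\mathbf x_t),\mathbf v_{t+1}-\mathbf x^*\rangle\le\tfrac12\mathbb E\big[\|\mathbf v_t-\mathbf x^*\|^2-\|\mathbf v_{t+1}-\mathbf x^*\|^2-\eta^2\tau_t^2\|\mathbf g_t\|^2\big]+\frac{\eta^2\tau_t^2\sigma^2}n.$$

Since $\widetilde{\mathbf y}_{t+1}-\mathbf x_t=\eta(\boldsymbol\pi_t-\mathbf g_t)$ and $\eta L\le1/4$,

$$2B_f(\mathbf x_t,\widetilde{\mathbf y}_{t+1})\le2L\eta^2\|\boldsymbol\pi_t\|^2+\tfrac\eta2\|\mathbf g_t\|^2.$$

Set $\Phi_t=\eta\tau_{t-1}^2(f(\widetilde{\mathbf y}_t)-f^*)+\frac12\|\mathbf v_t-\mathbf x^*\|^2$, and note that $\tau_{t-1}^2\ge\tau_t(\tau_t-1)\ge\tau_t^2/2$. The three preceding inequalities combine to

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le-\frac\eta2\mathbb E\big[\tau_t^2B_f(\mathbf x_t,\widetilde{\mathbf y}_t)+\tau_{t+1}^2B_f(\mathbf x_t,\widetilde{\mathbf y}_{t+1})\big]+2L\eta^3\tau_t^2\,\mathbb E\|\boldsymbol\pi_t\|^2+\frac{\eta^2\tau_t^2\sigma^2}n.$$

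Sum over $t<T$, using $\boldsymbol\pi_0=\mathbf 0$ and Jensen's inequality over workers:

$$\mathbb E\Phi_T\le\Phi_0-\frac\eta2\mathcal B+2L\eta^3\|\boldsymbol\pi\|_\tau^2+\frac{\eta^2\sigma^2}n\Sigma.\tag{25}$$

**Step 4: Final bound and parameter choice.** Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ give

$$f(\mathbf y_T)-f^*\le2\big(f(\widetilde{\mathbf y}_T)-f^*\big)+L\eta^2\|\mathbf p_{T-1}\|^2.$$

Combining this with (23)–(25),

$$\frac{\eta\tau_{T-1}^2}2\big(\mathbb Ef(\mathbf y_T)-f^*\big)\le\Phi_0-\eta\Big(\frac12-20\eta^2L\ell\Gamma^2\Big)\mathcal B+\Big(\frac{\eta^2}n+\frac{15}2L\eta^3\Gamma^2\Big)\sigma^2\Sigma.$$

The stepsize condition makes the $\mathcal B$ term nonpositive. Now (7) follows from $\Phi_0\le\eta c^2LD^2/8+D^2/2$, $\Sigma\le T\tau_{T-1}^2$ and $\tau_{T-1}\ge T/2$. To obtain (8), choose

$$\eta=\min\Big\{\frac1{4L},\ \frac1{7\Gamma\sqrt{L\ell}},\ \frac{D\sqrt n}{\sigma T^{3/2}},\ \frac1T\Big(\frac{D^2}{L\Gamma^2\sigma^2}\Big)^{1/3}\Big\},$$

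where entries with a zero denominator are omitted. □

## D Proof of Corollary 3

Suppose first that the method is unstable. Rescale the divergent instance so that $\|\mathbf x_0-\mathbf x^*\|=D$; this preserves $L$ and $\delta$. Then $\mathcal E_T\to\infty$.

Otherwise, use the identity compressor, so that the method is exact NAG. Let $s_T$ be the largest displacement among $x_0,\dots,x_{T-1},y_T$ in one dimension when every gradient equals one. Since $\beta_t\le1$, we have $|y_{t+1}-y_t|\le\sum_{j\le t}\eta_j$. Hence $s_T\le(\eta/2+o(1))T^2$.

Put $G=D/(2(s_T+1/L))$, and give every worker the Huber function

$$f(x)=\begin{cases}Lx^2/2,&|x|\le G/L,\\ G|x|-G^2/(2L),&|x|>G/L.\end{cases}$$

Start at $x_0=D$. By induction, every gradient equals $G$, and the points above are all at least $D-Gs_T=D/2+G/L$. Therefore $f(y_T)\ge GD/2$, and

$$\liminf_{T\to\infty}\frac{T^2\mathcal E_T}{LD^2}\ge\frac1{2\eta L}.$$

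Substituting the bounds of Theorem 1 gives each lower bound in the table. □
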